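# A Short Proof of the Minimax Rate of Online Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper (Anonymous, 2026) proved that the order polynomial of a finite poset $P$ determines the minimax regret of online isotonic regression under squared loss, up to absolute constants. Its lower bound combines the central element theorem of Linial and Saks with an entropy analysis of a noisy search. We give a short proof that needs neither. The adversary is deterministic and runs exponential weights. At each step it either plays a round that raises the total weight, or discards a small share of the weight to fix one chain of a Dilworth partition. There are too few chains for the discards to cancel the gain. The proof is self-contained, covers every poset and horizon, and improves the lower constant from about $1/11000$ to $1/500$.

## 1 Introduction

In online isotonic regression, a learner predicts labels at the points of a known finite poset $P$ and competes with the best order-preserving function in hindsight. Kotłowski, Koolen and Malek (2016) studied total orders. For partial orders they proposed measuring complexity by the number of isotonic functions into a grid. Wang (2026) found the rate on product orders and conjectured a formula for all finite posets, which Anonymous (2026) proved.

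The upper bound in that formula is a standard application of exponential weights. The lower bound is much harder. The known proof hides a random order ideal and locates it with balanced questions, whose existence is the main theorem of Linial & Saks (1985). Each question is answered by a block of noisy labels. One must then bound the entropy left after a block and show that the hidden ideal remains uniform on a residual poset.

> *Can the exponential-weights potential that gives the upper bound also give the lower bound?*

It can. The only theorem about posets that we need is Dilworth's, and we include its one-paragraph proof.

### 1.1 Our Results

Let $H_P(K)$ be the logarithm of the number of isotonic maps $P\to\{0,\dots,K\}$, and put

$$r_P(T)=\min\Big\{T,\ \inf_{K\ge1}\Big[2H_P(K)+\frac{T}{4K^2}\Big]\Big\}.$$

Theorem 1 of Anonymous (2026) places the minimax regret between $(\lambda/2048)\,r_P(T)$ and $r_P(T)$, where $\lambda=0.1857\ldots$. We prove it with $1/500$ in place of $\lambda/2048$ (Theorem 1). Two elementary facts do the work.

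The first replaces central elements. Under any distribution on the grid functions other than a point mass, either the value at some point has substantial variance, or some chain can be fixed cheaply (Lemma 4). This follows by looking at a median.

The second replaces the blocks and the entropy estimates. At a large learning rate, one well-chosen label multiplies the total weight by at least one plus the variance at the queried point (Lemma 5). This follows from an inequality in one real variable.

Changing only the second fact gives the lower bound for every strongly proper loss (Theorem 2). The polynomial-time learner of Anonymous (2026) and its other results are separate theorems, which we do not reprove.

### 1.2 Related Work

The closest work is Anonymous (2026), which contains the only earlier proof for arbitrary posets that we know. We follow its upper bound, which goes back to Kotłowski et al. (2016), and its device of contracting comparators away from $0$ and $1$. We also borrow its encoding of functions by prefix lengths along a minimum chain partition, together with the bound on the number of chains. That paper uses the encoding for its algorithm, and we use it for the adversary. Everything borrowed is proved again here.

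Searching one coordinate at a time, with constant overhead per coordinate, is an idea from sorting. Fredman (1976) used it to come within $2n$ comparisons of the information bound. Daskalakis et al. (2011) run weighted binary searches along a chain decomposition, with constant overhead per chain. Our discards are an adversary's version of this accounting.

The failure of mixability at large learning rates underlies the classical lower bounds for expert advice (Haussler et al., 1998; Vovk, 1998), where the adversary chooses the experts' predictions. Labels placed on either side of a moving center appear in Rakhlin & Sridharan (2014). Jia et al. (2025) develop that method for general classes, with logarithmic losses that the present theorem cannot afford.

## 2 Preliminaries

**Protocol and losses.** Let $(P,\preceq)$ be a nonempty finite poset. The isotonic class $\mathcal F_P$ consists of the functions $f\colon P\to[0,1]$ with $f(x)\le f(x')$ whenever $x\preceq x'$. In round $t$ the learner sees $x_t\in P$, makes a possibly random prediction $\widehat y_t\in[0,1]$, sees $y_t\in[0,1]$, and pays $\ell(\widehat y_t,y_t)$. Points may repeat. Except in Theorem 2 and Appendix C, the loss is $\ell(p,y)=(p-y)^2$.

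For a fixed learner and a fixed sequence, the expected regret against a function $g$ after $t$ rounds is

$$D_t(g)=\sum_{s\le t}\big[\mathbb E\,\ell(\widehat y_s,y_s)-\ell(g(x_s),y_s)\big].$$

The minimax regret is

$$R_T^*(P,\ell)=\inf_{\text{learners}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{g\in\mathcal F_P}D_T(g),$$

written $R_T^*(P)$ for squared loss.

For a given learner, the law of $\widehat y_t$ is determined by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. Our adversary chooses $y_t$ from this law and never sees a realized prediction. It therefore produces a fixed sequence, as the definition requires.

**Grids and ideals.** For an integer $K\ge1$, let $\mathcal F_K$ consist of the isotonic functions with values in $\{0,1/K,\dots,1\}$. Thus $H_P(K)=\log|\mathcal F_K|$, with natural logarithms. The constant functions give $H_P(K)\ge\log(K+1)$, so the infimum in $r_P(T)$ is attained. An ideal of a poset is a downward closed subset, and the width is the largest size of an antichain.

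## 3 Minimax Rates

We state both theorems, prove the upper bound, and outline the lower bound. Appendices A and B give the lower bound in full, and Appendix C treats other losses.

**Theorem 1 (Squared Loss).** *Every nonempty finite poset $P$ and every integer $T\ge1$ satisfy*

$$\frac{r_P(T)}{500}\le R_T^*(P)\le r_P(T),$$

*and a deterministic learner achieves the upper bound.*

Let $\ell\colon[0,1]^2\to[0,\infty]$ be finite at predictions in $(0,1)$, and let $\alpha>0$. Call $\ell$ *$\alpha$-strongly proper on $[1/4,3/4]$* if

$$\mathbb E_{Y\sim\mathrm{Ber}(v)}[\ell(p,Y)-\ell(v,Y)]\ge\alpha(p-v)^2\qquad\text{for all }v\in[1/4,3/4],\ p\in[0,1].$$

**Theorem 2 (Strongly Proper Losses).** *For such a loss, $R_T^*(P,\ell)\ge\alpha\,r_P(T)/400$ for all $P$ and $T\ge1$.*

**Proof of the upper bound.** Fix $K$ attaining the infimum in $r_P(T)$. In round $t$, give each $f\in\mathcal F_K$ the weight $e^{D_{t-1}(f)/2}$ and predict the weighted mean of $f(x_t)$. For $y\in[0,1]$, the map $z\mapsto e^{-(z-y)^2/2}$ is concave on $[0,1]$. By Jensen's inequality the total weight never increases. It starts at $|\mathcal F_K|$, so $D_T(f)\le2H_P(K)$ for every $f\in\mathcal F_K$.

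Given $g\in\mathcal F_P$, draw one uniform $U\in[0,1)$ and put $g_U=\lfloor Kg+U\rfloor/K\in\mathcal F_K$. Each $g_U(x)$ has mean $g(x)$ and variance at most $1/(4K^2)$. Hence

$$D_T(g)\le\mathbb E_U D_T(g_U)+\frac{T}{4K^2}\le2H_P(K)+\frac{T}{4K^2}.$$

Also $D_T(g)\le T$, since losses lie in $[0,1]$. ∎

**Sketch of the lower bound.** Let $N=|\mathcal F_K|$. The adversary keeps weights of the same kind at a larger learning rate, starting from total weight $N$. Each function is described by at most $\log_2N$ integer coordinates, one per chain.

While two functions survive, the adversary can either multiply the total weight by at least $1+1/(8K^2)$ in one round, or fix a new coordinate at the cost of a factor at most $\sqrt2$. Fixing all coordinates costs at most $\sqrt N$. After $9K^2\log N$ rounds, either one survivor has weight at least $\sqrt N$, or at most $N$ survivors share weight at least $N^{3/2}$. In both cases some weight is at least $\sqrt N$, so the regret is at least a constant times $\log N$.

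## 4 Discussion

The central element theorem supplies a balanced question at every stage of a search. A regret bound needs less, because the adversary can afford to give some answers away. This weaker requirement can be met under arbitrary weights. There is then no uniform distribution to restore between questions, and so no need for blocks of repeated queries.

## A Tools

We record two standard facts and the chain encoding. The first is due to Dilworth (1950), and the proof is that of Perles (1963) as shortened by Tverberg (1967).

**Lemma 1 (Dilworth's Theorem).** *A finite poset $Q$ of width $w$ can be partitioned into at most $w$ chains.*

*Proof.* Induct on $|Q|$, the empty case being trivial. Let $C$ be a maximal chain. If $Q\setminus C$ has width less than $w$, partition it and add $C$. Otherwise take an antichain $A\subseteq Q\setminus C$ of size $w$, and let $Q^-$ and $Q^+$ be its downward and upward closures in $Q$. Since $A$ is a largest antichain, their union is $Q$ and their intersection is $A$. The top of $C$ is outside $Q^-$ and its bottom is outside $Q^+$, so induction partitions each into at most $w$ chains. Each chain contains exactly one element of $A$, at its top in $Q^-$ and at its bottom in $Q^+$. Join the chains at these elements. ∎

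**Lemma 2 (Restarting).** *For integers $m,T\ge1$, we have $R_{mT}^*(P,\ell)\le m\,R_T^*(P,\ell)$.*

*Proof.* Restart a learner for horizon $T$ every $T$ rounds. Its regret against any $g$ is the sum of its regrets against $g$ in the $m$ runs. ∎

**Lemma 3 (Chain Encoding).** *For each $K\ge1$ there are integer-valued maps $k_1,\dots,k_w$ on $\mathcal F_K$ such that:*

*(a) $2^w\le|\mathcal F_K|$;*

*(b) the values $k_1(f),\dots,k_w(f)$ determine $f$;*

*(c) for every $i$ and every integer $l$, the set $\{f:k_i(f)\ge l\}$ is empty, is all of $\mathcal F_K$, or equals $\{f:f(x)\ge j/K\}$ for some $x$ and $j$.*

*Proof.* Represent functions by ideals and measure them along chains. Order $Q=P\times\{1,\dots,K\}$ by putting $(x,j)\le(x',j')$ when $x'\preceq x$ and $j\le j'$. The map

$$f\mapsto I_f=\{(x,j):f(x)\ge j/K\}$$

is a bijection from $\mathcal F_K$ to the ideals of $Q$. Its inverse sends $I$ to the function $x\mapsto|\{j:(x,j)\in I\}|/K$.

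By Lemma 1, $Q$ has a partition into chains $C_1,\dots,C_w$ and an antichain of size $w$. Distinct subsets of this antichain generate distinct ideals, which gives (a).

Put $k_i(f)=|I_f\cap C_i|$. Since $I_f\cap C_i$ is an initial segment of $C_i$, these numbers determine $I_f$, which gives (b). If $1\le l\le|C_i|$ and $(x,j)$ is the $l$-th smallest element of $C_i$, then $k_i(f)\ge l$ exactly when $f(x)\ge j/K$. For other $l$ the set in (c) is empty or everything. ∎

## B The Lower Bound

Lemma 4 tells the adversary where to play, and Lemma 5 supplies the label. Proposition 1 combines them at one resolution, which we then choose to suit the horizon.

**Lemma 4 (Large Variance or a Heavy Value).** *Let $\pi$ be a probability distribution on $\mathcal F_K$ whose support $S$ has at least two members. Then at least one of the following holds:*

*(a) some $x\in P$ has $\operatorname{Var}_{f\sim\pi}f(x)\ge1/(8K^2)$;*

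*(b) some $k_i$ is not constant on $S$ and has a value $k$ with $\pi(k_i=k)\ge1/\sqrt2$.*

*Proof.* Split a nonconstant coordinate at its median. By Lemma 3(b), some $k_i$ is not constant on $S$. Choose an integer $k$ such that the events $\{k_i<k\}$ and $\{k_i>k\}$ both have probability at most $1/2$. If (b) fails, one of them has probability $a$ with

$$\tfrac12\big(1-\tfrac1{\sqrt2}\big)\le a\le\tfrac12,\qquad\text{so that}\qquad a(1-a)\ge\tfrac18.$$

By Lemma 3(c), this event or its complement is $\{f(x)\ge j/K\}$ for some $x$ and $j$. Independent draws $f,f'$ from $\pi$ fall on opposite sides of this threshold with probability $2a(1-a)$, and then they differ at $x$ by at least $1/K$. Hence

$$\operatorname{Var}_\pi f(x)=\tfrac12\,\mathbb E\big(f(x)-f'(x)\big)^2\ge\frac{a(1-a)}{K^2}\ge\frac1{8K^2}.\qquad∎$$

For the rest of this appendix, put

$$\eta=\frac{25}{2},\qquad\varphi(z)=\frac{2+z}{5}.$$

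If $f\in\mathcal F_K$, then $\varphi\circ f\in\mathcal F_P$.

**Lemma 5 (One Round).** *Let $Z$ be a random variable with finitely many values in $[0,1]$. For every law of the prediction $\widehat y$, there is a label $y\in[0,1]$ with*

$$\mathbb E_Z\exp\Big(\eta\big[\mathbb E\,\ell(\widehat y,y)-\ell(\varphi(Z),y)\big]\Big)\ge1+\operatorname{Var}Z.\tag{1}$$

*Proof.* Start from the mean comparator value and move the label away from the mean prediction. Put $c=\varphi(\mathbb EZ)\in[2/5,3/5]$. Let $\sigma=1$ if $\mathbb E\widehat y\le c$ and $\sigma=-1$ otherwise, and take $y=c+2\sigma/5\in[0,1]$. Then

$$\mathbb E(\widehat y-y)^2\ge(\mathbb E\widehat y-y)^2\ge\frac4{25}.$$

Write $u=\sigma(Z-\mathbb EZ)\in[-1,1]$. Since $(\varphi(Z)-y)^2=(2-u)^2/25$, the exponent in (1) is at least

$$\tfrac12\big[4-(2-u)^2\big]=2\big(u-u^2/4\big).$$

On $[-1,1]$ we have $e^{u-u^2/4}\ge1+u\ge0$. Indeed, $u-u^2/4-\log(1+u)$ vanishes at $0$, and its derivative $u(1-u)/(2+2u)$ has the sign of $u$ on $(-1,1)$. The left side of (1) is therefore at least $\mathbb E(1+u)^2=1+\operatorname{Var}Z$. ∎

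**Proposition 1 (One Resolution).** *If $T\ge9K^2H_P(K)$, then $R_T^*(P)\ge H_P(K)/(2\eta)$.*

*Proof.* Fix a learner and put $N=|\mathcal F_K|$. We build a sequence on which some comparator reaches weight $\sqrt N$. The adversary keeps a nonempty set $S$ of survivors, initially $\mathcal F_K$. After $t$ rounds, define

$$W=\sum_{f\in S}e^{\eta D_t(\varphi\circ f)},\qquad\pi(f)=\frac{e^{\eta D_t(\varphi\circ f)}}{W}\quad(f\in S).$$

Initially $W=N$. To *play at $x$* means to query $x$ and give the label of Lemma 5 for $Z=f(x)$, $f\sim\pi$. By (1), this multiplies $W$ by at least $1+\operatorname{Var}_\pi f(x)$.

Until $T$ rounds have been played, the adversary repeatedly takes the first applicable step:

1. If $|S|=1$, play at any point. Then $W$ does not decrease.
2. If Lemma 4(a) holds, play at its point $x$. Then $W$ is multiplied by at least $1+1/(8K^2)\ge e^{1/(9K^2)}$, using $\log(1+z)\ge z/(1+z)$.
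3. Otherwise Lemma 4(b) holds. Replace $S$ by $\{f\in S:k_i(f)=k\}$ without playing a round. Then $W$ is divided by at most $\sqrt2$.

Step 3 makes a nonconstant coordinate constant on $S$, and it stays constant because $S$ only shrinks. So step 3 occurs at most $w$ times, and the construction terminates. By Lemma 3(a), these steps together divide $W$ by at most $2^{w/2}\le\sqrt N$.

If $|S|=1$ at the end, then $W\ge N/\sqrt N=\sqrt N$. If $|S|\ge2$ at the end, then all $T$ rounds came from step 2, and

$$W\ge\sqrt N\,e^{T/(9K^2)}\ge\sqrt N\cdot N.$$

In both cases $W/|S|\ge\sqrt N$. Some $f\in S$ therefore has $\eta D_T(\varphi\circ f)\ge\frac12\log N=\frac12H_P(K)$. Since $\varphi\circ f\in\mathcal F_P$ and the learner was arbitrary, the claim follows. ∎

**Theorem 1 (Squared Loss, restated).** *For all $P$ and $T\ge1$, $r_P(T)/500\le R_T^*(P)\le r_P(T)$, and a deterministic learner achieves the upper bound.*

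*Proof.* Section 3 proved the upper bound. For the lower bound, restart until Proposition 1 applies, and then choose the resolution.

Put $B=2\eta R_T^*(P)$. For any $K\ge1$, apply Proposition 1 at horizon $mT$, where $m=\lceil9K^2H_P(K)/T\rceil$. With Lemma 2 this gives $H_P(K)\le mB$. In particular $B>0$, and

$$H_P(K)\le B+\frac{9BK^2}{T}\,H_P(K).\tag{2}$$

Let $K$ be the least positive integer with $H_P(K)>4B$, which exists because $H_P(K)\to\infty$. Dividing (2) by $H_P(K)$ gives $T/K^2\le12B$.

If $K=1$, then $r_P(T)\le T\le12B$. If $K\ge2$, then $H_P(K-1)\le4B$ and $4(K-1)^2\ge K^2$, so

$$r_P(T)\le2H_P(K-1)+\frac{T}{4(K-1)^2}\le8B+12B.$$

In either case $r_P(T)\le20B=40\eta R_T^*(P)=500\,R_T^*(P)$. ∎

## C Strongly Proper Losses

This appendix is not needed for Theorem 1. The lower bound above used squared loss only through (1), so it suffices to prove (1) for the new loss. The two variance estimates below also appear in Lemma 7 of Anonymous (2026).

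**Lemma 6 (One Round for a Strongly Proper Loss).** *Let $\ell$ be $\alpha$-strongly proper on $[1/4,3/4]$, and suppose $\mathbb E\,\ell(\widehat y,y)$ is finite for $y=0,1$. Then the conclusion of Lemma 5 holds with $\eta=10/\alpha$, $\varphi(z)=1/4+z/2$, and a label in $\{0,1\}$.*

*Proof.* Average over the two labels. Put $V=\varphi(Z)$, $b_1=V$ and $b_0=1-V$. Let $\bar b_y=\mathbb Eb_y$ and $d_y=\mathbb E\,\ell(\widehat y,y)-\ell(V,y)$. Jensen's inequality under the density $b_y/\bar b_y$ gives

$$\log\mathbb Ee^{\eta d_y}\ge\mathbb E\Big[\frac{b_y}{\bar b_y}\Big(\eta d_y-\log\frac{b_y}{\bar b_y}\Big)\Big].$$

Strong properness, with $\widehat y$ drawn independently of $V$, gives

$$\mathbb E\sum_yb_yd_y\ge\alpha\,\mathbb E(\widehat y-V)^2\ge\alpha\operatorname{Var}V.$$

The inequality $\log z\le z-1$ gives

$$\mathbb E\sum_yb_y\log\frac{b_y}{\bar b_y}\le\frac{\operatorname{Var}V}{\bar b_0\bar b_1}\le\frac{16}{3}\operatorname{Var}V.$$

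Combining the three displays,

$$\sum_y\bar b_y\log\mathbb Ee^{\eta d_y}\ge\Big(10-\frac{16}3\Big)\operatorname{Var}V\ge4\operatorname{Var}V=\operatorname{Var}Z.$$

So one of the two labels satisfies $\mathbb Ee^{\eta d_y}\ge e^{\operatorname{Var}Z}\ge1+\operatorname{Var}Z$. ∎

**Theorem 2 (Strongly Proper Losses, restated).** *If $\ell$ is $\alpha$-strongly proper on $[1/4,3/4]$, then $R_T^*(P,\ell)\ge\alpha\,r_P(T)/400$.*

*Proof.* A learner whose expected loss is infinite on some sequence has infinite regret there against the constant $1/2$. For every other learner, the proof of Proposition 1 applies with Lemma 6 in place of Lemma 5. If $R_T^*(P,\ell)=\infty$, there is nothing to prove. Otherwise the lower-bound argument of Theorem 1 gives $r_P(T)\le40\eta R_T^*(P,\ell)$, now with $\eta=10/\alpha$. ∎
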